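# Quantum interference channels with strong interference can have nearly twice the Han–Kobayashi sum rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classical interference channel has "strong" interference, it is optimal for both receivers to decode both messages, and the Han–Kobayashi region is the capacity region. Fawzi, Hayden, Savov, Sen, and Wilde stated the same capacity theorem for channels with two classical inputs and two quantum outputs.

We show that some of these channels support much higher rates. For every fixed $k$ and all large $d$, we construct a channel with strong interference whose Han–Kobayashi sum rate is at most $\log d$, even on blocks of $k$ letters, although both senders can communicate simultaneously at rate $\log d-O(\log\log d)$ each. The factor of two is the largest possible, and binary inputs with a qubit at one receiver suffice to approach it. The strong interference theorem is therefore false as stated. We prove that its formula does hold, with an exponential strong converse, if the strong interference inequalities hold in the presence of quantum side information. This hypothesis is necessary and sufficient for the formula to hold for all flagged mixtures of the channel with degraded channels. All alphabets and dimensions are finite.

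## I. Introduction

The interference channel is one of the oldest models of multi-user information theory, and its capacity is understood only in special cases. Two senders share a medium, and each wishes to reach its own receiver. Carleial found that interference costs nothing when it is "very strong," because each receiver can decode the unwanted message first [1]. Sato [2] and Han and Kobayashi [3] solved the Gaussian channel under the milder assumption of "strong" interference, and Costa and El Gamal did so for discrete channels [4]. Kosut and Kliewer later proved an exponential strong converse in this setting [5]. For general channels, the benchmark is the Han–Kobayashi inner bound [3]. It is not always tight [6], but the classical counterexamples necessarily lie outside the strong interference regime.

Fawzi, Hayden, Savov, Sen, and Wilde brought this theory to channels with quantum outputs [7]. They constructed a two-sender simultaneous decoder, stated capacity theorems for very strong and for strong interference, and obtained the Han–Kobayashi region subject to a conjecture on three-sender decoding. Sen achieved the region unconditionally [8] and later proved the conjecture [9]; see also [10]. Ref. [7] closes by asking, among other things, whether quantum effects allow rates beyond the Han–Kobayashi region.

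We find such rates for channels with strong interference. The converse for these channels in [7] appeals to the classical proof, which extends an information inequality from one channel use to many by conditioning on the outputs of the other uses. Conditioning on a classical output only changes the input distribution. Conditioning on a quantum output has no such interpretation.

This difficulty is known for wiretap channels. Building on the repetition codes of Smith, Renes, and Smolin [11], Tikku, Berta, and Renes found classical-quantum wiretap channels whose private information is zero for one use and slightly positive for several [12]. Theirs is the closest earlier work, and we borrow the use of repetition against a receiver of pure states. Hirche, Rouzé, and Stilck França studied "complete" channel orders, in which a quantum reference system restores tensorization [13]; see also [14]. Our corrected hypothesis is of that kind.

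## II. Summary of Results

Our results concern *ccqq* channels, which have two finite input alphabets and two finite-dimensional quantum outputs.

- Our main result, Theorem 3, gives channels with strong interference whose sum capacity is at least $2\log d-2\log k-O(\log\log d)$. Here $d$ is the dimension of Receiver 2's output, $d$ is large, and $k\le d^{1/3}$. The capacity formula of [7, Theorem 11] and the $k$-letter Han–Kobayashi region both give at most $\log d$. For fixed $k$, the ratio and the leading term of the difference are the largest possible for any ccqq channel.

- Theorem 4 approaches the same factor of two, for every fixed $k$, with binary inputs, a classical output for Receiver 1, and a qubit for Receiver 2.

- Theorem 7 is an outer bound for every ccqq channel. It adds two constraints to the outer bound of [7, Theorem 13], and the success probability decays exponentially outside it.

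- Theorem 8 gives the capacity region and an exponential strong converse when each sender's interference is either very strong or "completely strong." Theorem 9 shows that completely strong interference is exactly what is needed for the formula to survive flagged mixing with degraded channels.

The achievability results of [7] and its very strong interference theorem are unaffected by our counterexamples.

Sections III and IV fix the notation and the task. Section V constructs the channels and their codes, and Section VI contains the converse results. We end with some open questions. The appendices prove two auxiliary lemmas.

## III. Notation

Logarithms are natural. We write $H$, $I$, and $D$ for the von Neumann entropy, mutual information, and relative entropy. Let $g(x)\equiv-x\log x$ and $h(x)\equiv g(x)+g(1-x)$. The positive part of a Hermitian operator $K$ is $K_+$, and $Z$ always denotes a standard real Gaussian variable or vector.

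We need one case of Frenkel's integral formula [15]. If $0\le\rho\le\sigma$, then

$$
\operatorname{Tr}\rho(\log\rho-\log\sigma)=\operatorname{Tr}(\rho-\sigma)+\int_1^\infty \operatorname{Tr}(\sigma-\gamma\rho)_+\,\frac{d\gamma}{\gamma^2}. \tag{1}
$$

## IV. The Information Processing Task

A ccqq channel $\mathcal N$ maps $(x_1,x_2)\in\mathcal X_1\times\mathcal X_2$ to a state $\rho_{x_1,x_2}^{B_1B_2}$. Let $d_i\equiv\dim B_i$.

**Encoding.** Sender $i$ maps a message $m_i\in\mathcal M_i$ to a codeword $x_i^n(m_i)$. The messages are uniform and independent.

**Transmission.** The codewords pass through $n$ independent channel uses, producing a state $\rho_{m_1,m_2}$ on $B_1^nB_2^n$.

**Decoding.** The receivers apply POVMs $\{\Lambda_{m_1}\}$ and $\{\Gamma_{m_2}\}$. The success probability $P_s$ is the average of $\operatorname{Tr}(\Lambda_{m_1}\otimes\Gamma_{m_2})\rho_{m_1,m_2}$.

The capacity region $\mathcal C(\mathcal N)$ is the closure of the set of nonnegative pairs $(R_1,R_2)$ for which there are codes with $|\mathcal M_i|\ge e^{nR_i}$ and $P_s\to1$.

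The channel has *strong interference* if, for all independent inputs,

$$
I(X_1;B_1|X_2)\le I(X_1;B_2|X_2),\qquad I(X_2;B_2|X_1)\le I(X_2;B_1|X_1). \tag{2}
$$

Sender 1's interference is *very strong* if $I(X_1;B_1|X_2)\le I(X_1;B_2)$ for all independent inputs, and symmetrically for Sender 2.

Let $\mathcal S(\mathcal N)$ be the closure of the union, over distributions $p(q)p(x_1|q)p(x_2|q)$, of the rate pairs satisfying

$$
R_1\le I(X_1;B_1|X_2Q),\qquad R_2\le I(X_2;B_2|X_1Q), \tag{3}
$$

$$
R_1+R_2\le\min\{I(X_1X_2;B_1|Q),\ I(X_1X_2;B_2|Q)\}. \tag{4}
$$

Under (2), this region is achievable [7, Theorem 10]. Theorem 11 of [7] asserts that it is then equal to $\mathcal C(\mathcal N)$.

## V. Rates Beyond the Han–Kobayashi Region

### A. The Han–Kobayashi Region

In the Han–Kobayashi strategy, $X_i$ is a function of $Q$, a personal variable $U_i$, and a common variable $W_i$. The variables $U_1,W_1,U_2,W_2$ are independent given $Q$. The rates split as $R_i=S_i+T_i$. For each $i$, the triple $(S_i,T_1,T_2)$ must obey the seven multiple access inequalities, conditioned on $Q$, for the channel $(U_i,W_1,W_2)\to B_i$. Let $\mathcal H_1(\mathcal N)$ be the resulting closed convex region, and let $\mathcal H_k(\mathcal N)\equiv\frac1k\mathcal H_1(\mathcal N^{\otimes k})$.

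**Lemma 1.** *(a) If $\mathcal N^{\otimes k}$ has strong interference, then $\mathcal H_k(\mathcal N)$ has sum rate at most $\frac1k\max I(X_1^kX_2^k;B_2^k)$, where the maximum is over independent $X_1^k$ and $X_2^k$.*

*(b) For every ccqq channel and every $k$, we have $\mathcal C(\mathcal N)\subseteq2\mathcal H_k(\mathcal N)$. The largest sum rates in $\mathcal C(\mathcal N)$ and $\mathcal H_k(\mathcal N)$ differ by at most $\log d_2$.*

*Proof.* For (a), it suffices to treat $k=1$. Adding the bound on $S_1$ at Receiver 1 to the bound on $S_2+T_1+T_2$ at Receiver 2 gives

$$
\begin{aligned}
R_1+R_2&\le I(X_1;B_1|W_1W_2Q)+I(W_1X_2;B_2|Q)\\
&\le I(X_1;B_1|W_1X_2Q)+I(W_1X_2;B_2|Q)\\
&\le I(X_1;B_2|W_1X_2Q)+I(W_1X_2;B_2|Q)=I(X_1X_2;B_2|Q).
\end{aligned}
$$

The second inequality uses the independence of the senders given $Q$. The third applies (2) for each value of $(W_1,Q)$.

For (b), let $C_i\le\log d_i$ be the maximum of the bound on $R_i$ in (3). Achievable rates obey $R_i\le C_i$ [7, Theorem 13]. The convex region $\mathcal H_k(\mathcal N)$ contains $(0,0)$, $(C_1,0)$, and $(0,C_2)$, since either sender may keep its input fixed. Both claims follow. ∎

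Our codes rely on one standard fact. For any $L$ and any independent $X_1^L$ and $X_2^L$,

$$
\Big(\tfrac1L I(X_1^L;B_1^L),\ \tfrac1L I(X_2^L;B_2^L)\Big)\in\mathcal C(\mathcal N). \tag{5}
$$

This is the rate point $P_4$ of [7, Section VI-A] for $\mathcal N^{\otimes L}$, at which both receivers treat interference as noise. Sender 1 will repeat a single letter $L$ times, while Sender 2 uses independent letters. Repetition confines the interference at Receiver 2 to a rotated symmetric subspace, which has little entropy per channel use. The difficulty is to give Sender 1 a direct link of nearly full rate while keeping (2) true for every input distribution on $k$ letters.

### B. An Entropy Inequality

The next lemma bounds the information in a noisy classical description of a vector by entropies of the corresponding quantum state.

**Lemma 2.** *Let $(\psi,\phi)$ be a pair of random real unit vectors taking finitely many values, and let $\rho^{AE}\equiv\mathbb E\{\psi\psi^T\otimes\phi\phi^T\}$. Let $Y\equiv\sqrt a\,S\psi+Z$, where $S$ is a uniform sign and $S$, $Z$, $(\psi,\phi)$ are independent. For $a>0$, $t\ge10$, and $0<\epsilon<1$,*

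$$
I(\psi;Y)\le\frac{a\,H(A|E)_\rho}{2(1-\epsilon)(\log t-1)}+4\sqrt{\frac{at}{\epsilon}}\;H(AE)_\rho. \tag{6}
$$

*Proof.* Define the width $w(u)$ of a random vector $u$ as the supremum of $\mathbb E\langle Z,u\rangle$ over all couplings of $Z$ and $u$. We approximate $\psi$ by a vector of small width and then apply Lemma 10 of Appendix A.

**Preparation.** Write $\Psi\equiv\psi\otimes\phi$, $\sigma\equiv I^A\otimes\rho^E$, and $H\equiv H(AE)$. We have $\rho\le\sigma$ and $\rho\le\rho^A\otimes I^E$, so that $H(E)\le H$ and $H(A)\le H$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\rho^A$, with real eigenvectors $v=v_1,v_2,\dots$. Put $\tau\equiv1-\mu_1$ and $P\equiv I^A-vv^T$. Then

$$
\tau\le-\log\mu_1\le H,\qquad g(\tau)\le\sum_{j\ge2}g(\mu_j)\le H. \tag{7}
$$

Changing the signs of the values of $\psi$ affects neither side of (6). We may thus assume that $\xi\equiv\langle v,\psi\rangle\ge0$, and then

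$$
\tfrac12\mathbb E\|\psi-v\|^2=\mathbb E(1-\xi)\le\mathbb E(1-\xi^2)=\tau. \tag{8}
$$

Revealing $S$ can only increase the information, so it suffices to bound $I(\psi;\sqrt a\,\psi+Z)$.

**Choice of a projector.** Let $T_\gamma$ be the real projector onto the nonpositive spectral subspace of $\sigma-\gamma\rho$. Substituting $\operatorname{Tr}(\sigma-\gamma\rho)_+=\operatorname{Tr}(\sigma-\gamma\rho)(I-T_\gamma)$ in (1) gives

$$
H(A|E)=\int_1^\infty\Big[\operatorname{Tr}(\sigma-\rho)T_\gamma+(\gamma-1)\operatorname{Tr}\rho(I-T_\gamma)\Big]\frac{d\gamma}{\gamma^2}.
$$

Both terms in the bracket are nonnegative. Let $b\equiv H(A|E)/(\log t-1)$, so that $b\le H$. Since $\int_1^t(\gamma-1)\gamma^{-2}d\gamma\ge\log t-1$, the bracket is at most $(\gamma-1)b$ for some $\gamma\in(1,t]$. The corresponding projector $T$ satisfies

$$
\mathbb E\|(I-T)\Psi\|^2\le b,\qquad \operatorname{Tr}\sigma T\le1+tb. \tag{9}
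$$

Define

$$
u'\equiv(P\otimes\phi^T)\,T\Psi,\qquad u\equiv\xi v+u'.
$$

Then $\psi-u=(P\otimes\phi^T)(I-T)\Psi$, and hence

$$
\mathbb E\|\psi-u\|^2\le b. \tag{10}
$$

**Bounding the width.** Enlarge $A$ by a new orthogonal unit vector $|0\rangle$, and extend $T$ by zero. With $\{|j\rangle\}$ the standard basis of $A$, set

$$
\chi\equiv\frac{|0\rangle+\psi}{\sqrt2}\otimes\phi,\qquad F_j\equiv(|0\rangle\langle j|P\otimes I^E)\,T,\qquad K_j\equiv F_j+F_j^T.
$$

Then $u'_j=\langle\chi,K_j\chi\rangle$ and $F_j^2=0$. For $\bar\chi\equiv\mathbb E\chi\chi^T$, it follows that

$$
2\operatorname{Tr}\bar\chi\sum_jK_j^2=\operatorname{Tr}(P\otimes\rho^E)T+\mathbb E\|(P\otimes I)T\Psi\|^2. \tag{11}
$$

By (8), (9), and the triangle inequality,

$$
\operatorname{Tr}(vv^T\otimes\rho^E)(I-T)=\mathbb E\|(I-T)(v\otimes\phi)\|^2\le2b+4\tau.
$$

Since $P\otimes\rho^E=\sigma-vv^T\otimes\rho^E$, the first term in (11) is at most $tb+2b+4\tau$. The second is at most $2\tau+2b$, as we see by writing $T\Psi=\Psi-(I-T)\Psi$. Thus (11) is at most $(t+10)H$.

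We also need the entropy of $\bar\chi$. In the basis $(|0\rangle\pm v)/\sqrt2,v_2,v_3,\dots$, its first marginal has diagonal entries $1-m-\tau/2$, $m$, and $\mu_j/2$ for $j\ge2$, where $m=\mathbb E(1-\xi)^2/4\le\tau/4$. The entropy of this marginal is therefore at most

$$
\tfrac34\tau+g(\tau/4)+\sum_{j\ge2}g(\mu_j/2)\le\big(\tfrac32+\log2\big)H\le3H.
$$

Here we used $g(1-y)\le y$, the monotonicity of $g$ on $[0,1/4]$, and (7). Subadditivity gives $H(\bar\chi)\le4H$.

Lemma 10(b) now yields $w(u')\le2\sqrt{t+10}\,H$. Lemma 10(c), with (7) and (8), yields $w(\xi v)=w(1-\xi)\le2H$. Since $t\ge10$,

$$
w(u)\le w(\xi v)+w(u')\le4\sqrt t\,H. \tag{12}
$$

**Splitting the noise.** With independent Gaussian vectors $Z'$ and $Z''$, the observation $\sqrt a\,\psi+Z$ can be generated by adding

$$
Y'\equiv\sqrt a\,u+\sqrt\epsilon\,Z'\quad\text{and}\quad Y''\equiv\sqrt a\,(\psi-u)+\sqrt{1-\epsilon}\,Z''.
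$$

Its information about $\psi$ is thus at most $I(u;Y')+I(\psi-u;Y'')$. By Lemma 10(a) and (10), this is at most $\sqrt{a/\epsilon}\,w(u)+ab/(2(1-\epsilon))$. Inserting (12) proves (6). ∎

### C. Nearly Twice the Han–Kobayashi Sum Rate

**Theorem 3 (Maximal Gain under Strong Interference).** *There is a constant $d_0$ with the following property. For all integers $d\ge d_0$ and $1\le k\le d^{1/3}$, there is a ccqq channel $\mathcal N$, with $B_1$ classical and $\dim B_2=d$, such that:*

1. *$\mathcal N^{\otimes j}$ has strong interference for every $j\le k$.*
2. *All rate pairs in $\mathcal S(\mathcal N)$ and in $\mathcal H_j(\mathcal N)$, for $j\le k$, satisfy $R_1+R_2\le\log d$.*
3. *The capacity region contains the pair*

$$
R_1=\log d-2\log k-6\log\log d-14,\qquad R_2=\log d-3\log\log d-2.
$$

For fixed $k$ and $d\to\infty$, this attains both limits in Lemma 1(b) to leading order.

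*Proof.* **Parameters.** Put

$$
\ell\equiv\log d,\qquad a\equiv\frac d\ell,\qquad\epsilon\equiv\frac1\ell,\qquad t\equiv\frac d{k^2\ell^6},\qquad r\equiv(1-\epsilon)(\log t-1).
$$

We take $d_0$ large enough that $t\ge e^{14}$ and $2\ell^3\le d$. Define $p$ by

$$
\frac1p\equiv\frac a{2r}+4k\sqrt{\frac{at}\epsilon}=\frac a2\Big(\frac1r+\frac8{\ell^2}\Big). \tag{13}
$$

Because $\log t-2\le r\le\ell$ and $r-8r^2/\ell^2\le pa/2\le r$, we have

$$
\log t-10\le\frac{pa}2\le\ell,\qquad p\le\frac{2\ell^2}d\le\frac1\ell. \tag{14}
$$

For a uniform sign $X$, let $\nu$ be the law of $\sqrt sX+Z$ and let $\nu_0$ be the law of $Z$. Jensen's inequality gives

$$
D(\nu\|\nu_0)\le\log\int(d\nu/d\nu_0)^2d\nu_0=\log\cosh s\le s^2/2.
$$

Hence $I(X;\sqrt sX+Z)=s/2-D(\nu\|\nu_0)\ge s/2-s^2/2$. Mutual information is a supremum over finite partitions. For $s=1/\ell$, we can therefore fix a finite-valued quantizer of the real line whose output retains information at least $s/2-s^2$.

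**The channel.** Both input alphabets are $\{\pm1\}^d$. Let $\psi_x\equiv x/\sqrt d$.

- Receiver 2 obtains the pure state $\psi_{x_1\circ x_2}$, where $\circ$ is the coordinatewise product.
- Receiver 1 obtains $x_2$ and a classical variable $V$. With probability $1-p$, $V$ is an erasure symbol. Otherwise, $V$ is the coordinatewise quantization $\hat Y$ of $Y=\sqrt a\,S\psi_{x_1}+Z$.

The erasure, the sign $S$, and the noise $Z$ are drawn afresh for each channel use.

**Strong interference.** The second inequality in (2) holds for all tensor powers, because Receiver 1 sees $x_2$.

For the first, let $X_1^j$ have any distribution, with $j\le k$, and let system $A_i$ hold $\psi_{X_{1,i}}$. Sender 2's input acts on these systems by diagonal unitaries, so that $I(X_1^j;B_2^j|X_2^j)=H(A^j)$. We have

$$
\begin{aligned}
I(X_1^j;B_1^j|X_2^j)&\le p\sum_{i=1}^jI(\psi_{X_{1,i}};Y_i)\\
&\le p\sum_{i=1}^j\Big[\frac a{2r}H(A_i|A^{i-1})+4\sqrt{\frac{at}\epsilon}\,H(A^i)\Big]\\
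&\le H(A^j).
\end{aligned}
$$

The first inequality uses memorylessness and data processing. The second is Lemma 2 with $E=A^{i-1}$. The third uses the chain rule, (13), and $H(A^i)\le H(A^j)$, which holds because the state is separable. This proves the first claim. The second claim follows from (4) and Lemma 1(a).

**The code.** Let $L\equiv\lceil1/(p\ell)\rceil$. By (14), $Lp\le2/\ell$ and $L\ge d/(2\ell^3)$. In (5), Sender 1 repeats one uniform letter $X$ in all $L$ positions, and Sender 2 uses independent uniform letters.

One unerased observation carries information

$$
I(X;\hat Y)\ge I(XS;\hat Y)-\log2\ge\frac a2\Big(1-\frac2\ell\Big)-\log2.
$$

Receiver 1 has at least one such observation with probability $1-(1-p)^L\ge Lp(1-1/\ell)$. Using (14), we find

$$
\frac1LI(X_1^L;B_1^L)\ge\frac{pa}2\Big(1-\frac3\ell\Big)-1\ge\log t-14,
$$

which is the stated value of $R_1$.

Receiver 2's average state is maximally mixed. Given $X_2^L$, its state is unitarily equivalent to $\mathbb E(\psi_X\psi_X^T)^{\otimes L}$. This state is supported on the symmetric subspace, whose dimension is $\binom{d+L-1}L\le[e(1+d/L)]^L$. Therefore

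$$
\frac1LI(X_2^L;B_2^L)\ge\ell-1-\log(1+2\ell^3)\ge\ell-3\log\ell-2.\qquad∎
$$

### D. Binary Inputs and a Qubit Output

The factor of two does not require large alphabets. Here we use a binary symmetric channel and a binary pure-state channel, the two components of the wiretap examples in [11], [12], with different parameters.

For $0<\delta<1/2$ and $x\in\{\pm1\}$, let $|\psi_x\rangle\equiv\sqrt{1-\delta}\,|0\rangle+x\sqrt\delta\,|1\rangle$. The two states have overlap $c\equiv1-2\delta$. The channel $\mathcal N_{\delta,\eta}$ gives $|\psi_{x_1x_2}\rangle$ to Receiver 2. It gives Receiver 1 the letter $x_2$ and a random sign $V$ with mean $\eta x_1$, where $0<\eta<1$.

**Theorem 4.** *For every $k\ge1$ and $\varepsilon>0$, there are $\delta$ and $\eta$ such that $\mathcal N_{\delta,\eta}^{\otimes k}$ has strong interference, the regions $\mathcal S$ and $\mathcal H_k$ have sum rate at most $h(\delta)$, and the sum capacity is at least $(2-\varepsilon)h(\delta)$.*

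*Proof.* We first show that $\mathcal N_{\delta,\eta}^{\otimes k}$ has strong interference whenever

$$
\frac\eta2\operatorname{artanh}\eta\le\frac{h(\tau_k)}k,\qquad\tau_k\equiv\frac{1-c^{2k}}4. \tag{15}
$$

Again, only the first inequality in (2) needs attention. Let $X_1^k$ have coordinate means $m_i$, and put $v\equiv\sum_i(1-m_i^2)\le k$. Define

$$
f(y)\equiv\log2-h\Big(\frac{1-y}2\Big)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.
$$

Since $1-m^{2j}\le j(1-m^2)$,

$$
I(X_1^k;V^k)\le\sum_i[f(\eta)-f(\eta m_i)]\le v\,\frac\eta2\operatorname{artanh}\eta.
$$

For fixed $x_2^k$, let $\rho$ be Receiver 2's average state, with largest eigenvalue $1-\tau$. The Hamming distance $N$ between two independent copies of $X_1^k$ has mean $v/2$. By concavity of $N\mapsto1-c^{2N}$,

$$
2\tau\ge1-\operatorname{Tr}\rho^2=\mathbb E(1-c^{2N})\ge\frac v{2k}(1-c^{2k}).
$$

Every state satisfies $H(\rho)\ge h(\min\{\tau,1/2\})$. Hence $H(\rho)\ge h(v\tau_k/k)\ge v\,h(\tau_k)/k$, and (15) implies (2).

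Every output qubit has diagonal $(1-\delta,\delta)$, and so has entropy at most $h(\delta)$. The bounds on $\mathcal S$ and $\mathcal H_k$ follow from (4) and Lemma 1(a).

Now use the repetition code from Theorem 3, with $L\delta\le1/2$. The inequality $f(y)\ge y^2/2$, followed by Cauchy–Schwarz against $\sum_iV_i$, gives

$$
R_1=\frac1L\mathbb E f\big(\mathbb E[X|V^L]\big)\ge\frac1{2L}\frac{(L\eta)^2}{L+L(L-1)\eta^2}=\frac{\eta^2}{2(1+(L-1)\eta^2)}. \tag{16}
$$

The second rate is

$$
R_2=h(\delta)-\frac1Lh\Big(\frac{1-c^L}2\Big)\ge h(\delta)-\frac{h(L\delta)}L. \tag{17}
$$

Let $\delta\to0$, choose $\eta$ with equality in (15), and take $L=\lfloor1/(\delta\log^2(1/\delta))\rfloor$. Then $\eta^2/2\sim\delta\log(1/\delta)\sim h(\delta)$ and $L\eta^2\to0$, while $h(L\delta)/L=O(\delta\log\log(1/\delta))$. Both (16) and (17) are therefore $(1-o(1))h(\delta)$. ∎

**Example 5.** Take $k=1$, $\delta=10^{-4}$, $\eta=0.045$, and $L=100$. The left side of (15) is below $1.014\times10^{-3}$ and the right side exceeds $1.020\times10^{-3}$, so the channel has strong interference. The formula (4) limits the sum rate to $h(\delta)<1.022\times10^{-3}$. Yet (16) and (17) give $R_1>8.43\times10^{-4}$ and $R_2>4.60\times10^{-4}$, whose sum is more than 27% larger.

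## VI. Completely Strong Interference

### A. Quantum Side Information

Fix a letter $x_2$ and consider the states

$$
\sum_{x_1}p(x_1)\,|x_1\rangle\langle x_1|^{X_1}\otimes\rho_{x_1,x_2}^{B_1B_2}\otimes\omega_{x_1}^E,
$$

where $E$ is any finite-dimensional system. Define

$$
\Delta_1\equiv\sup_{x_2,\,p,\,\{\omega_{x_1}\}}\big[I(X_1;B_1|E)-I(X_1;B_2|E)\big],
$$

and define $\Delta_2$ symmetrically. Then $0\le\Delta_i\le\log|\mathcal X_i|$. We call Sender $i$'s interference *completely strong* if $\Delta_i=0$. We apply the same term to the channel if $\Delta_1=\Delta_2=0$. Taking $E$ trivial shows that this implies (2).

**Lemma 6.** *For every fixed $x_2^n$ and every distribution of $X_1^n$,*

$$
I(X_1^n;B_1^n)\le I(X_1^n;B_2^n)+n\Delta_1.
$$

*Proof.* We use the usual telescoping argument. Let $E_i\equiv B_{1,1}\cdots B_{1,i-1}B_{2,i+1}\cdots B_{2,n}$. Exchanging the outputs one at a time gives

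$$
I(X_1^n;B_1^n)-I(X_1^n;B_2^n)=\sum_i\big[I(X_1^n;B_{1,i}|E_i)-I(X_1^n;B_{2,i}|E_i)\big].
$$

Given $X_{1,i}$, the $i$th outputs are in a product state with $X_1^nE_i$. We may thus replace $X_1^n$ by $X_{1,i}$ in the $i$th term, which is then at most $\Delta_1$. ∎

If both outputs are classical, then so is $E_i$, and (2) alone makes every term nonpositive. This is the lemma of Costa and El Gamal [4], and it is the step that fails for quantum outputs.

### B. Outer Bound

Let $\mathcal O(\mathcal N)$ be defined like $\mathcal S(\mathcal N)$, with (4) replaced by

$$
\begin{aligned}
R_1+R_2\le\min\{\,&I(X_1X_2;B_2|Q)+\Delta_1,\\
&I(X_1X_2;B_1|Q)+\Delta_2,\ \ I(X_1X_2;B_1B_2|Q)\,\}.
\end{aligned}\tag{18}
$$

**Theorem 7 (Outer Bound with Exponential Decay).** *Let $\mathcal N$ be a ccqq channel, and let $(R_1,R_2)$ be a nonnegative pair outside $\mathcal O(\mathcal N)$. There is a constant $\beta>0$ such that every code of length $n$ with $|\mathcal M_i|\ge e^{nR_i}$ has $P_s\le6e^{-\beta n}$.*

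*Proof.* Assume $P_s>0$, and put $\lambda\equiv\log(2/P_s)$ and $\alpha\equiv(\lambda+1)/n$. It suffices to bound $\alpha$ away from zero, so we may assume that $\alpha\le1$. Below, $o(1)$ denotes a quantity that depends only on $\alpha$ and the channel and vanishes as $\alpha\to0$.

**Change of measure.** Let $\mathcal G$ be the set of message pairs with success probability at least $P_s/2=e^{-\lambda}$. Then $|\mathcal G|\ge e^{-\lambda}|\mathcal M_1||\mathcal M_2|$. For $(M_1,M_2)$ uniform on $\mathcal G$,

$$
H(M_1M_2)\ge n(R_1+R_2)-\lambda,\qquad H(M_1|M_2)\ge nR_1-\lambda,\qquad I(M_1;M_2)\le\lambda.
$$

Lemma 11 of Appendix B gives $H(M_i|B_i^n)\le n\,o(1)$. Consequently,

$$
\begin{aligned}
nR_1&\le I(M_1;B_1^n|M_2)+n\,o(1),\\
n(R_1+R_2)&\le I(M_2;B_2^n)+I(M_1;B_1^n|M_2)+n\,o(1).
\end{aligned}\tag{19}
$$

Applying Lemma 6 for each value of $M_2$, the two mutual informations in the second line add up to at most $I(M_1M_2;B_2^n)+n\Delta_1$. By data processing, they also add up to at most $I(M_1M_2;B_1^nB_2^n)$. The same bounds hold with the users exchanged.

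**Wringing.** The inputs are no longer independent, but $I(X_1^n;X_2^n)\le n\alpha$. We follow Dueck [16]. Start with an empty list $\Omega$. As long as some $i$ has $I(X_{1,i};X_{2,i}|\Omega)>\sqrt\alpha$, append $(X_{1,i},X_{2,i})$ to $\Omega$. The chain rule gives

$$
I(X_1^n;X_2^n|\Omega)\ge I(X_{1,i};X_{2,i}|\Omega)+I(X_1^n;X_2^n|\Omega X_{1,i}X_{2,i}).
$$

The process thus stops within $n\sqrt\alpha$ steps, and $H(\Omega)\le n\,o(1)$.

Let $J$ be an independent uniform time index, let $Q\equiv(J,\Omega)$, and let $X_1,X_2,B_1,B_2$ refer to time $J$. Then $I(X_1;X_2|Q)\le\sqrt\alpha$. The outputs form a product state given the messages, so strong subadditivity gives

$$
\begin{aligned}
I(M_1;B_1^n|M_2)&\le H(\Omega)+I(M_1;B_1^n|M_2\Omega)\le H(\Omega)+nI(X_1;B_1|X_2Q),\\
I(M_1M_2;B^n)&\le H(\Omega)+I(M_1M_2;B^n|\Omega)\le H(\Omega)+nI(X_1X_2;B|Q),
\end{aligned}
$$

where $B$ is any of $B_1$, $B_2$, and $B_1B_2$. The first line also holds with the users exchanged.

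**Continuity.** Replace $p(x_1,x_2|q)$ by the product of its marginals. By Pinsker's inequality, the joint distribution moves by at most $\alpha^{1/4}$ in total variation. Each single-letter quantity above is a difference of conditional entropies of an output system. By the Alicki–Fannes inequality [17], each changes by $o(1)$, regardless of the size of $Q$.

Thus $(R_1,R_2)$ satisfies (3) and (18) up to $o(1)$ for one admissible distribution, and so lies within $o(1)$ of $\mathcal O(\mathcal N)$. This set is closed, so $\alpha\ge\beta$ for some $\beta>0$ independent of the code and of $n$. Hence $P_s=2e^{1-n\alpha}\le6e^{-\beta n}$. ∎

### C. The Capacity Region

**Theorem 8 (Completely Strong or Very Strong Interference).** *Suppose that each sender of a ccqq channel has either completely strong or very strong interference. Then $\mathcal C(\mathcal N)=\mathcal S(\mathcal N)$, and the success probability decays exponentially at every rate pair outside this region.*

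*Proof.* Either condition implies the corresponding inequality in (2), so $\mathcal S(\mathcal N)$ is achievable [7, Theorem 10]. By Theorem 7, it remains to check that $\mathcal O(\mathcal N)\subseteq\mathcal S(\mathcal N)$.

If $\Delta_1=0$, then (18) contains the bound $R_1+R_2\le I(X_1X_2;B_2|Q)$. If Sender 1's interference is very strong, then (3) implies the same bound:

$$
R_1+R_2\le I(X_1;B_2|Q)+I(X_2;B_2|X_1Q)=I(X_1X_2;B_2|Q).
$$

The argument for Sender 2 is symmetric. ∎

### D. Necessity of the Side Information

Call a channel *degraded* if, for each fixed $x_2$, a quantum channel independent of $x_1$ maps $\rho^{B_2}_{x_1,x_2}$ to $\rho^{B_1}_{x_1,x_2}$, and the same holds with the users exchanged. Such channels have completely strong interference by data processing.

Let $\mathcal N'$ have input alphabets $\mathcal X_i\times\mathcal U_i$. The *flagged mixture* $\mathcal N_\theta$ applies $\mathcal N$ with probability $\theta$, ignoring the extra inputs, and otherwise applies $\mathcal N'$. Both receivers learn which channel acted.

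**Theorem 9.** *A ccqq channel $\mathcal N$ has completely strong interference if and only if $\mathcal C(\mathcal N_\theta)=\mathcal S(\mathcal N_\theta)$ for every degraded $\mathcal N'$ and every $\theta\in(0,1)$.*

*Proof.* Conditional mutual informations average over the flag, and ignored inputs do not affect them. Flagged mixtures therefore preserve completely strong interference, and Theorem 8 gives the forward implication.

For the reverse implication, suppose without loss of generality that $\Delta_1>0$. We construct $\mathcal N'$ in the spirit of Shor's channel extensions [18].

**Adjusting the side information.** Fix a letter $x^*$ for Sender 2, and let $V$ and $W$ denote the outputs of $\mathcal N$ at Receivers 1 and 2. We can choose $x^*$, the distribution of Sender 1's input $X$, and states $\omega_x^E$ so that $I(X;VE)>I(X;WE)$.

Consider states $\zeta_x^F\equiv(1-\gamma)\omega_x\oplus\gamma\pi_x$. Mutual informations with $X$ lie between $0$ and $\log|\mathcal X_1|$. For a small fixed $\gamma>0$, there is thus a $\kappa>0$ such that

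$$
I(X;VF)-I(X;WF)\ge\kappa \tag{20}
$$

for every choice of the states $\pi_x$.

Given $\theta$, let $\sigma\equiv(1-\theta)\rho^W+\theta I/d_2$, where $\rho^W$ is the average state of $W$. The entropies $H(\pi_x)$ can be arbitrary nonnegative numbers. We choose them so that

$$
K\equiv\theta D(\rho_x^W\|\sigma)+(1-\theta)\big[\log d_F-H(\zeta_x)\big]
$$

does not depend on $x$. We then add unused dimensions to $F$ until $K\ge\theta\log(d_2/\theta)$.

**The degraded channel.** Sender 2 has an extra input $u$ that selects one of the $d_F^2$ Weyl unitaries on $F$. Let $\zeta_{x_1,x_2}$ equal $\zeta_{x_1}$ if $x_2=x^*$, and $I/d_F$ otherwise. The channel $\mathcal N'$ gives Receiver 1 the state $\zeta_{x_1,x_2}$ together with $(x_2,u)$. It gives Receiver 2 another copy of $\zeta_{x_1,x_2}$, rotated by the selected unitary. This channel is degraded.

Every output of $\mathcal N_\theta$ at Receiver 2 has relative entropy at most $K$ with respect to $\theta\sigma\oplus(1-\theta)I/d_F$. Hence $\mathcal S(\mathcal N_\theta)$ has sum rate at most $K$. For the inputs $X$, $x^*$, and a uniform $U$,

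$$
I(XU;B_2)=K-\theta D(\rho^W\|\sigma)\ge K+\theta\log(1-\theta). \tag{21}
$$

**The code.** Apply (5) to $\mathcal N_\theta$ with $L=2$. Sender 1 repeats $X$, and Sender 2 uses $x^*$ with two independent uniform values of $U$. The chain rule gives

$$
2(R_1+R_2)=2I(XU;B_2)-I(B_{2,1};B_{2,2})+\big[I(X;B_1^2)-I(X;B_2^2|U^2)\big].
$$

We evaluate the last two terms by conditioning on the flags. A uniformly rotated output is maximally mixed and independent of the other output, so $I(B_{2,1};B_{2,2})\le\theta^2\log|\mathcal X_1|$. The bracket is zero if $\mathcal N$ acts in neither use. It is at least $\kappa$ if $\mathcal N$ acts in exactly one use, by (20), and at least $-\log|\mathcal X_1|$ if it acts in both. With (21), we obtain

$$
R_1+R_2\ge K+\theta(1-\theta)\kappa+\theta\log(1-\theta)-\theta^2\log|\mathcal X_1|.
$$

Since $\kappa$ does not depend on $\theta$, this exceeds $K$ for small $\theta$. ∎

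## VII. Outlook

A single quantum receiver can make the Han–Kobayashi strategy lose nearly half of the sum capacity, under a condition that guarantees its optimality for classical channels. The gain uses no entanglement at the encoders. It comes from the small entropy of many copies of one unknown pure state.

Several questions remain open. We have no single-letter formula for channels that satisfy only (2). Our codes use blocks much longer than $k$, and it would be useful to capture their gain in a general single-letter inner bound. We also do not know whether the dimension of $E$ can be bounded in the definition of $\Delta_i$. Such a bound would make the region in Theorem 7 computable.

## Appendix A: Width and Information

Recall that $w(u)$ is the supremum of $\mathbb E\langle Z,u\rangle$ over couplings. A coupling with a function of some random variables extends to a coupling with those variables. In particular, $w(u+u')\le w(u)+w(u')$. The following estimates are consequences of standard tools.

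**Lemma 10.** *Let $u$, $\chi$, and $y$ take finitely many values.*

*(a) For $s>0$, $I(u;\sqrt s\,u+Z)\le\min\{\sqrt s\,w(u),\ s\,\mathbb E\|u\|^2/2\}$.*

*(b) Suppose that $u_j=\langle\chi,K_j\chi\rangle$, where $\chi$ is a random real unit vector and the $K_j$ are fixed real symmetric matrices. With $\bar\chi=\mathbb E\chi\chi^T$, we have $w(u)^2\le2H(\bar\chi)\operatorname{Tr}\bar\chi\sum_jK_j^2$.*

*(c) If $0\le y\le1$ and $\mathbb Ey\le\tau\le1$, then $w(y)\le g(\tau)+\tau$.*

*Proof.* (a) Let $Y=\sqrt s\,u+Z$ and $\hat u=\mathbb E[u|Y]$. The I-MMSE identity [19] states that $\frac d{ds}I(u;Y)=\frac12\mathbb E\|u-\hat u\|^2$. The second bound follows at once. For the first, observe that

$$
\mathbb E\langle Z,\hat u\rangle=\mathbb E\langle Y,u\rangle-\sqrt s\,\mathbb E\|\hat u\|^2=\sqrt s\,\mathbb E\|u-\hat u\|^2.
$$

A fresh sample $\tilde u$ from the posterior given $Y$ has the same law as $u$. Hence $\mathbb E\langle Z,\hat u\rangle=\mathbb E\langle Z,\tilde u\rangle\le w(u)$. The derivative is thus at most $w(u)/(2\sqrt s)$, and we integrate.

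(b) Lieb's concavity theorem implies that $\mathbb E\operatorname{Tr}e^{G+M}\le\operatorname{Tr}\exp(G+\log\mathbb Ee^M)$ for a fixed Hermitian $G$ and a random Hermitian $M$ [20, Corollary 3.3]. We apply this to each coordinate of $Z$ in turn, using $\mathbb Ee^{sZ_jK_j}=e^{s^2K_j^2/2}$. This gives

$$
\mathbb E\operatorname{Tr}e^{M_Z}\le\operatorname{Tr}e^G,\qquad M_Z\equiv G+\sum_j\Big(sZ_jK_j-\frac{s^2}2K_j^2\Big).
$$

Since $\langle\chi,M_Z\chi\rangle\le\log\operatorname{Tr}e^{M_Z}$, Jensen's inequality gives $\mathbb E\langle\chi,M_Z\chi\rangle\le\log\operatorname{Tr}e^G$ for every coupling. Take $G=\log(\bar\chi+\varepsilon I)$ and let $\varepsilon\to0$. We obtain

$$
\mathbb E\langle Z,u\rangle\le\frac{H(\bar\chi)}s+\frac s2\operatorname{Tr}\bar\chi\sum_jK_j^2,
$$

and we optimize over $s>0$.

(c) We may assume that $m\equiv\mathbb Ey>0$. Jensen's inequality for the measure with density $y/m$ gives $\mathbb E[yZ]\le m\log(\mathbb E[ye^Z]/m)\le g(m)+m/2$. The function $g(m)+m$ is increasing on $[0,1]$. ∎

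## Appendix B: A Fano Inequality for Small Success Probability

Smoothing a decoder to strengthen Fano's inequality is an idea of Liu, van Handel, and Verdú [21]. Cheng, Datta, and Rouzé proved a quantum inequality of the following type by reverse hypercontractivity [22]. We give a direct proof of the form we need. It estimates a polynomial on an arc of the unit circle, as in the work of Borwein and Erdélyi [23].

**Lemma 11.** *Let a message $M$ and a product state $\rho=\rho_1\otimes\cdots\otimes\rho_n$ on $B^n$ be jointly distributed, with $\dim B=d$. Suppose that a POVM $\{\Lambda_m\}$ satisfies $\operatorname{Tr}\Lambda_M\rho\ge e^{-\lambda}$ with probability one, and that $\alpha\equiv(\lambda+1)/n\le1$. Then $H(M|B^n)\le n(d+8)\sqrt\alpha$.*

*Proof.* Put $\theta\equiv\sqrt\alpha$ and define

$$
T_m\equiv\sum_{S\subseteq\{1,\dots,n\}}\theta^{|S|}\,I_S\otimes\operatorname{Tr}_S\Lambda_m,\qquad\text{so that}\qquad\sum_mT_m=(1+\theta d)^nI.
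$$

Fix a possible pair $(m,\rho)$ and drop the index $m$. Note that $T>0$.

Let $\mathcal E_S(K)\equiv I_S\otimes\operatorname{Tr}_S(\rho_SK)$. Then $0\le\mathcal E_S(\Lambda)\le I_S\otimes\operatorname{Tr}_S\Lambda$. The maps $\mathcal E_{\{i\}}$ are commuting orthogonal projections for the semi-inner product $\langle K,K'\rangle\equiv\operatorname{Tr}\rho K^\dagger K'$. Therefore

$$
\Phi_z\equiv\prod_i\big(\mathcal E_{\{i\}}+z(\mathrm{id}-\mathcal E_{\{i\}})\big)=\sum_Sz^{n-|S|}(1-z)^{|S|}\mathcal E_S
$$

is a contraction for $|z|\le1$.

For $s\ge0$, let $\Pi$ project onto the eigenspaces of $T$ with eigenvalue at most $e^{-s}(1+\theta)^{-n}$. The polynomial $f(z)\equiv\langle\Pi,\Phi_z(\Lambda)\rangle$ is bounded by one on the unit disc, and $f(0)\ge e^{-\lambda}\operatorname{Tr}\rho\Pi$. On the arc $z=e^{i\varphi}$ with $|\varphi|\le\theta$, we have $|1-z|\le\theta$. There, two applications of Cauchy–Schwarz give

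$$
\begin{aligned}
|f(z)|&\le\sum_S\theta^{|S|}\sqrt{\operatorname{Tr}\rho\,\Pi\,\mathcal E_S(\Lambda)\,\Pi}\,\sqrt{\operatorname{Tr}\rho\,\mathcal E_S(\Lambda)}\\
&\le\sqrt{(1+\theta)^n\operatorname{Tr}\rho\,\Pi T\Pi}\ \le\ e^{-s/2}.
\end{aligned}
$$

The arc has normalized length $\theta/\pi$. Subharmonicity of $\log|f|$ thus yields $\operatorname{Tr}\rho\Pi\le\min\{1,e^{\lambda-\theta s/(2\pi)}\}$. Integrating this tail bound over $s$ gives

$$
-\operatorname{Tr}\rho\log T\le n\log(1+\theta)+\frac{2\pi(\lambda+1)}\theta\le(1+2\pi)\,n\theta. \tag{22}
$$

Let $\bar\rho_m$ be the average state given $M=m$, and let $\bar\rho$ be the overall average. Measuring in an eigenbasis of $T_m$ and using the classical variational formula shows that

$$
D(\bar\rho_m\|\bar\rho)\ge\operatorname{Tr}\bar\rho_m\log T_m-\log\operatorname{Tr}\bar\rho\,T_m.
$$

Gibbs' inequality gives $-\mathbb E\log\operatorname{Tr}\bar\rho\,T_M\ge H(M)-n\log(1+\theta d)$. Averaging over $m$ and using (22), we conclude that $I(M;B^n)\ge H(M)-(d+1+2\pi)n\theta$. ∎
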